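# Gromov-Wasserstein and Gromov-Monge Distances Agree for Random Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Between two uniformly weighted networks on $n$ points, the Gromov-Monge (GM) distance optimizes over permutations, while the Gromov-Wasserstein (GW) distance also allows mass to split. The two are known to agree when the objective is concave, and they can differ otherwise. We show that equality is nevertheless typical. For two symmetric networks with independent standard Gaussian weights and zero diagonal, the optimal coupling for the GW 2-distance is unique and is induced by a permutation, with probability tending to one as $n\to\infty$. The same holds for correlated Gaussian networks, uniformly over all correlations in $[0,1)$. Consequently, the optimal GW coupling recovers a hidden alignment of such networks down to the information-theoretic threshold. We also obtain equality of the GW and GM 2-distances, with probability tending to one, for small Gaussian perturbations of the equilateral metric space.

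## 1 Introduction

Gromov-Wasserstein (GW) distance compares two spaces through a coupling of their measures which distorts pairwise relations as little as possible [12, 3]. In graph matching and shape registration, the desired output is often a map. Restricting the optimization to maps gives the Gromov-Monge (GM) distance, and one would like to know when this restriction changes nothing.

Mémoli and Needham [13] made this the subject of a systematic study. They proved equality of the two distances for non-atomic measures, and for finite uniform networks with positive definite network functions. For finite networks, the general equality results known to us rely either on concavity of the objective or on a strongly planted matching. Most pairs of networks have neither feature. This leads to our **main question**: do the GW and GM distances agree for a typical pair of finite networks?

We now fix the setting. Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with zero diagonal. Each $A\in\mathcal S$ defines a *measure network* $\mathcal X_A$, with points $[n]=\{1,\dots,n\}$, network function $A$ and the uniform measure. The *distortion* of a coupling $\pi$ of the uniform measures is given by
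$$\mathrm{dis}_2(\pi)^2=\sum_{i,j,k,l}(A_{ik}-B_{jl})^2\,\pi(i,j)\,\pi(k,l).$$
Its minimum over all couplings is $\mathrm{GW}_2(\mathcal X_A,\mathcal X_B)$. Its minimum over couplings induced by permutations is $\mathrm{GM}_2(\mathcal X_A,\mathcal X_B)$. We call $(A,B)$ **exact** if the optimal coupling is unique and is induced by a permutation. Exactness implies $\mathrm{GW}_2=\mathrm{GM}_2$.

Our main contributions are:

- If $A,B\in\mathcal S$ have independent standard Gaussian entries above the diagonal, then $(A,B)$ is exact with probability $1-o(1)$ (Theorem 1). Equivalently, exact pairs fill a fraction $1-o(1)$ of the product of two unit spheres of $\mathcal S$.
- The conclusion persists when corresponding entries have correlation $\rho$, uniformly in $\rho\in[0,1)$ (Theorem 2). In particular, the optimal GW coupling recovers a hidden alignment when $n\rho^2\ge(4+\varepsilon)\log n$. No method can replace $4$ by a smaller constant.
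- The conclusion also holds for the uniform metric measure spaces with off-diagonal distances $1+\varepsilon A_{ik}$ and $1+\varepsilon B_{jl}$, where $0<\varepsilon\le 1/(10\sqrt{\log n})$ (Theorem 3). This answers the finite Monge map problem of Sturm [17, Challenge 5.27] affirmatively, with high probability, in this random model.

The paper is organized as follows. Section 2 sets up notation and reviews earlier work. Section 3 treats independent networks. Section 4 extends the result to correlated networks and to metric measure spaces.

## 2 Couplings of Gaussian Measure Networks

This section reduces exactness to finitely many inequalities and introduces the random model.

### 2.1 Couplings as Mixtures of Permutations

Give $\mathcal S$ the inner product $A\cdot B=\sum_{j<l}A_{jl}B_{jl}$. Its dimension is $N=\binom n2$. For permutations $\sigma,\tau$, let $d(\sigma,\tau)$ be the number of points at which they differ, and let $q(\sigma,\tau)=1-d(\sigma,\tau)/n$ be their **overlap**. A ball of radius $k$ for $d$ has at most $n^k$ elements.

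Define elements of $\mathcal S$ by
$$A^{\sigma,\tau}_{jl}=\tfrac12\big(A_{\sigma j,\tau l}+A_{\tau j,\sigma l}\big)\ \ (j\ne l),\qquad A^\sigma=A^{\sigma,\sigma},\qquad W^{\sigma,\tau}=A^\sigma+A^\tau-2A^{\sigma,\tau}.$$
Then $\|A^{\sigma,\tau}\|\le\|A\|$. The entry $W^{\sigma,\tau}_{jl}$ vanishes unless $\sigma$ and $\tau$ differ at both $j$ and $l$. Put
$$f(\sigma,\tau)=A^{\sigma,\tau}\cdot B,\qquad f(\sigma)=A^\sigma\cdot B,\qquad Q(\sigma,\tau)=W^{\sigma,\tau}\cdot B,\qquad F=\max_\sigma f(\sigma),$$
so that
$$2f(\sigma,\tau)=f(\sigma)+f(\tau)-Q(\sigma,\tau).\tag{1}$$
Finally, let $U(\sigma_1,\sigma_2,\sigma_3)$ be the average of $f(\sigma_1,\sigma_2)$, $f(\sigma_1,\sigma_3)$ and $f(\sigma_2,\sigma_3)$.

**Lemma 2.1.** *Suppose that exactly one permutation attains $F$, and that for some $\eta>0$:*

1. *$f(\sigma,\tau)<F$ whenever $0<d(\sigma,\tau)\le\eta n$;*
2. *$U(\sigma_1,\sigma_2,\sigma_3)<F$ whenever two of the $\sigma_i$ are at distance greater than $\eta n$.*

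*Then $(A,B)$ is exact.*

*Proof.* Let $\pi_\sigma$ put mass $1/n$ on each $(\sigma j,j)$. By Birkhoff's theorem, every coupling is a convex combination $\pi=\sum w_\sigma\pi_\sigma$. Expanding the square gives
$$\mathrm{dis}_2(\pi)^2=\mathrm{const}-\frac4{n^2}\sum_{\sigma,\tau}w_\sigma w_\tau f(\sigma,\tau).\tag{2}$$
The sum is the expectation of $U$ at three independent samples from $w$. By hypothesis $U\le F$, with equality only when all three samples are the maximizer. ∎

**Remark 2.2.** If $\sigma$ and $\tau$ differ exactly at $j$ and $l$, then $Q(\sigma,\tau)=2A_{\sigma j,\sigma l}B_{jl}$. By (1) and (2), the squared distortion is strictly convex on the segment $[\pi_\sigma,\pi_\tau]$ when this number is negative. For independent Gaussian networks this has probability $1/2$, so concavity is not available.

### 2.2 Gaussian Networks

Let $A$ and $G$ be independent standard Gaussian vectors in $\mathcal S$. We call $A$ and $B=\rho A+\sqrt{1-\rho^2}\,G$ **$\rho$-correlated Gaussian networks**. Almost surely, exactly one permutation attains $F$. Exactness is unaffected by relabeling either network or multiplying it by a positive number.

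Throughout, $n$ is large, and **with high probability** (whp) means with probability $1-o(1)$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides a fixed power of $\log n$.

**Definition 2.3.** We call $A$ **regular** if the following hold, with suitable absolute implied constants, for all indices, all $S,T\subset[n]$ and all permutations:

- **(R1)** $|A_{jl}|\le3\sqrt{\log n}$ and $\sum_lA_{il}A_{jl}=n\mathbf 1_{i=j}+O(\sqrt{n\log n})$.
- **(R2)** $\sum_{j\in S,\,l\in T}A_{jl}^2=|S||T|+O(n^{3/2}\log n)$.
- **(R3)** $A^{\sigma,\tau}\cdot A^{\sigma',\tau'}=\frac{n^2}4\big(q(\sigma,\sigma')q(\tau,\tau')+q(\sigma,\tau')q(\tau,\sigma')\big)+O(n^{3/2}\log n)$.

**Lemma 2.4.** *With high probability, $A$ is regular.*

*Proof.* Gaussian tails and Bernstein's inequality give (R1). The left sides in (R2) and (R3) are quadratic forms in $N$ standard Gaussians, with operator norm $O(1)$. Their means are within $O(n)$ of the stated main terms. The Hanson-Wright inequality [16] bounds the probability of a deviation $x$ by $2\exp(-c\min\{x^2/N,x\})$. Take $x=n^{3/2}\log n$ and sum over the $e^{O(n\log n)}$ choices. ∎

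We use the following scales:
$$m=\big\lceil\sqrt n\,e^{-\sqrt{\log n}/20}\big\rceil,\qquad r=\lceil m\log^2n\rceil,\qquad n_1=\frac n{\log^4n},\qquad \Delta=\sqrt{\frac n{\log n}},\qquad s_*=\frac{n\log n}{200}.$$
The important point is that $r/\sqrt n$ tends to zero faster than any power of $1/\log n$.

With $R=\|A\|$, define the levels
$$t(s)=R\sqrt{2(\log n!-s)},\qquad t_0=t(3m\log n).$$
When $\rho=0$, the Gaussian tail bound gives
$$n!\;\mathbb P\big(f(\sigma)\ge t(s)\mid A\big)\le e^s.\tag{3}$$
For regular $A$ and $-n\le s\le s_*$, (R2) and Stirling's formula give
$$\Delta/3\le-t'(s)\le\Delta,\qquad \frac n4\Big(\frac{t(s)}{R^2}\Big)^2=\log n-1-\frac sn+o(1).\tag{4}$$

### 2.3 Related Work

The following is the finite case of a problem stated in [13], which goes back to Sturm [17].

**Problem 2.5.** *For which pairs of uniform $n$-point networks is the GW distance realized by a permutation?*

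If the squared distortion is concave, its minimum is attained at a vertex of the coupling polytope. This gives positive answers for conditionally negative definite network functions [11, 19] and for positive definite ones [13]. Maron and Lipman [11] also study objectives which are concave in most directions. Vayer [19] characterizes concavity and gives a four-point example with no optimal permutation. Worst-case gaps between permutations and couplings are studied for edit and cut distances in [14, 2]. Chowdhury and Needham [4] observed numerically that couplings computed between Gaussian random networks have support of linear size.

The closest earlier result is due to Lyzinski et al. [10]. They consider $\rho$-correlated Bernoulli graphs with edge probabilities in $[\alpha,1-\alpha]$. If $(1-\alpha)(1-\rho)<1/2$, they show that the planted permutation solves the relaxed problem whp. Their correlation is fixed, and the optimizer is known in advance. For independent networks there is no such candidate.

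For Gaussian networks, the optimization over permutations has a sharp threshold. We use the following results only in Section 4. Fix $\varepsilon>0$.

- **(K1)** If $n\rho^2\le(4-\varepsilon)\log n$ and $B$ is relabeled uniformly at random, the law of $(A,B)$ is within $o(1)$ in total variation of the independent law [20].
- **(K2)** If $n\rho^2\ge(4+\varepsilon)\log n$, the identity maximizes $f(\sigma)$ whp. If $n\rho^2\le(4-\varepsilon)\log n$, no estimator recovers a uniformly random relabeling whp [8, 21].

Several of our tools have antecedents. The second moment computation over orbits of pairs, and the truncation in Case 2 of Lemma 3.1, follow Wu, Xu and Yang [20]. The linearization in Case 1 is a Gaussian planted matching problem, of the kind studied in [5, 6]. The function $f(\sigma,\tau)$ is the bilinear relaxation used in [15]. Section 3.4 combines the idea of an isolation lemma [1] with Gaussian integration by parts for Gibbs measures, which is standard in spin glass theory [18].

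## 3 Equality for Independent Networks

**Theorem 1.** *Let $A$ and $B$ be independent standard Gaussian vectors in $\mathcal S$. With high probability, $(A,B)$ is exact. In particular, whp*
$$\mathrm{GW}_2(\mathcal X_A,\mathcal X_B)=\mathrm{GM}_2(\mathcal X_A,\mathcal X_B).$$

The strategy is as follows. We show that the best permutations fall into well separated clusters of diameter less than $r$, and that mixing distant permutations does not help. Inside a cluster, reassigning a point typically changes $f$ by about $\sqrt n$, whereas splitting mass gains only about $1$ per point. Splitting can therefore win only near a tie, and we bound the rate of ties by $\tilde O(r/\sqrt n)$. Everything depends on clusters having diameter below $\sqrt n$, which the first lemma establishes with little to spare.

We take $\rho=0$ in this section, except in case (b) of Section 3.4.

### 3.1 Clusters of Good Permutations

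**Lemma 3.1.** *There is $c_0\in(0,1/100]$ with the following property. Put $h(k)=c_0k$ for $k\le n_1$ and $h(k)=c_0k\log n$ for $k>n_1$. Let $A$ be regular and $m\le k\le2n/3$. Suppose that $t\ge t(n/20)$, or that $k>n_1$ and $t\ge t(s_*)$. Then, for every $\sigma$,*
$$\mathbb P\big(\exists\,\tau:\ d(\sigma,\tau)=k,\ f(\tau)\ge f(\sigma)\ \big|\ A,\ f(\sigma)=t\big)\le e^{-h(k)}.$$

*Proof.* After relabeling $A$, we may assume $\sigma=\mathrm{id}$. Conditionally, $B=\theta A+G^\perp$, where $\theta=t/R^2$ and $G^\perp$ is a standard Gaussian vector in $A^\perp$. Since $A^\tau\cdot A\le A\cdot A$, the event shrinks as $\theta$ grows. Write $D$ for the set of $k$ points moved by $\tau$.

*Case 1: $k\le n_1$.* By (4), we may take $\theta=2\lambda/\sqrt n$, where $\lambda^2=\log n-1.1$.

Let $e_{ij}\in\mathcal S$ have entry $A_{il}$ at the pair $\{j,l\}$ for each $l\ne j$, and zeros elsewhere. Put $g_{ij}=e_{ij}\cdot B/\sqrt n$. Comparing entries gives
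$$f(\tau)-f(\mathrm{id})=\sqrt n\sum_{j\in D}(g_{\tau j,j}-g_{jj})+Q(\tau,\mathrm{id}).\tag{5}$$
By (R1), $Q(\tau,\mathrm{id})$ has mean $O(\theta k^2\log n)$ and variance $O(k^2\log n)$. Take a union bound over the at most $n^k$ choices of $\tau$. Outside an event of probability $e^{-k}$, all of them satisfy
$$|Q(\tau,\mathrm{id})|\le C\theta k^2\log n+Ck^{3/2}\log n=o(k\sqrt n/\lambda).\tag{6}$$

Consider at most $2k$ of the variables $g_{ij}$, with at most two for each $j$. By (R1), their means are $2\lambda\mathbf 1_{i=j}+O(\log n/\sqrt n)$. Their covariances are $\mathbf 1_{i=i'}+O(\sqrt{\log n/n})$ when the second indices agree, and $O(\log n/n)$ otherwise. The covariance matrix is therefore within $\epsilon_n=O(\log^{-3}n)$ of the identity in operator norm. Hence the joint density is at most $e^{o(k)}$ times that of independent normal variables with the same means and variance $1+\epsilon_n$.

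Set $\zeta=\lambda-1/10$, and call $j$ **low** if $g_{jj}<\zeta$. The standard normal distribution function is less than $0.54$ at $1/10$. Completing the square, and using $\lambda^2\epsilon_n=o(1)$, we find that the independent variables satisfy
$$\mathbb E\big[e^{\lambda(g_{ij}-\zeta)}\mathbf 1_{g_{ij}>\zeta}\big]\le a:=0.54\,e^{-\lambda^2/2+\lambda/10}\qquad(i\ne j),$$
$$\mathbb E\big[e^{-\lambda(g_{jj}-\zeta)}100^{-\mathbf 1_{j\text{ low}}}\big]\le v:=0.55\,e^{-\lambda^2/2-\lambda/10},$$
and $\mathbb P(j\text{ is low})=O(n^{-1/2}e^{-\lambda/10})=o(m/n)$. Note that
$$nav=0.297\,e^{1.1}<0.9,\qquad 1/a=o(m).\tag{7}$$
With $k'=\lceil k/1000\rceil$, the probability that there are at least $k'$ low indices is at most $e^{o(k)}\binom n{k'}\,o(m/n)^{k'}\le e^{-k}$.

Suppose now that (6) holds, that fewer than $k'$ indices are low, and that $f(\tau)\ge f(\mathrm{id})$. Let $M=\{j\in D:g_{\tau j,j}>\zeta\}$. By (5),
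$$\prod_{j\in M}e^{\lambda(g_{\tau j,j}-\zeta)}\mathbf 1_{g_{\tau j,j}>\zeta}\ \prod_{j\in D}e^{-\lambda(g_{jj}-\zeta)}100^{-\mathbf 1_{j\text{ low}}}\ \ge\ 100^{-k/1000}e^{-o(k)}.$$
The left side depends on $\tau$ only through $(D,M,\tau|_M)$. There are at most $n^k\binom kb/b!$ such triples with $|M|=k-b$. By Markov's inequality and (7), the probability that one of them satisfies the inequality is at most
$$100^{k/1000}e^{o(k)}(nav)^k\sum_{b\ge0}\frac{(k/a)^b}{(b!)^2}\ \le\ 100^{k/1000}e^{o(k)}\,0.9^k\,e^{2\sqrt{k/a}}\ \le\ 0.95^k.$$
The total probability is at most $2e^{-k}+0.95^k$, as required.

*Case 2: $k>n_1$.* By (4), we may take $n\theta^2=3.96\log n$. Let $P_D$ be the coordinate projection onto pairs which meet $D$. Then
$$f(\tau)-f(\mathrm{id})=P_DA^\tau\cdot B-P_DA\cdot B.$$
Put $w=k(n-k/2)$, so that $\theta^2w\ge2.64\,k\log n$. By (R2) and (R3), we have $\|P_DA^\tau\|^2=\|P_DA\|^2=(1+o(1))w$ and $P_DA^\tau\cdot A=o(w)$. Gaussian tails give
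$$\mathbb P(P_DA\cdot B\le0.9\,\theta w)\le n^{-0.013k},\qquad \mathbb P(P_DA^\tau\cdot B\ge0.9\,\theta w)\le n^{-1.06k}.$$
There are $\binom nk=n^{o(k)}$ sets $D$ and at most $n^k$ permutations $\tau$. The total probability is at most $n^{-k/100}$. ∎

### 3.2 The Optimal Value over Permutations

To apply Lemma 3.1 near the optimum, we need a precise lower bound on $F$. Define
$$X_\sigma=\frac{f(\sigma)}{\|A\|\|B\|},\qquad x(s)=\sqrt{\frac{2(\log n!-s)}N},\qquad J_s=[x(s),\,x(s)+N^{-2}].$$
Let $Z_s$ be the number of $\sigma$ with $X_\sigma\in J_s$. Put $s_0=2m\log n$. For regular $A$, (4) shows that
$$X_\sigma\in J_{s_0}\ \text{ and }\ \|B\|\ge\sqrt N-\log n\quad\Longrightarrow\quad f(\sigma)\ge t(s_0)-O(\Delta\log^2n)\ge t_0.\tag{8}$$

**Proposition 3.2.** *Uniformly for $s_0\le s\le s_*$, we have $Z_s/\mathbb EZ_s\to1$ in $L^1$. Consequently:*

1. *$F\ge t_0$ whp;*
2. *$\mathbb P(E\mid X_{\mathrm{id}}\in J_s)=\mathbb P(E)+o(1)$, uniformly over these $s$ and over events $E$ invariant under relabeling $B$.*

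*Proof.* The first consequence follows from (8). The second follows because the conditional probability equals $\mathbb E[Z_s\mathbf 1_E]/\mathbb EZ_s$.

Write $x=x(s)$. Given $A$, the variable $X_\sigma$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^N$. Thus
$$p:=\mathbb P(X_\sigma\in J_s\mid A)=(1+o(1))N^{-2}\sqrt{N/2\pi}\,(1-x^2)^{(N-3)/2},\qquad n!\,p=e^{s+O(\log^2n)}.$$

*Truncation.* Let $k_s=m$ if $s\le n/20$, and let $k_s=\lfloor n_1\rfloor+1$ otherwise. Call $\sigma$ **stable** if no $\tau$ with $k_s\le d(\sigma,\tau)\le2n/3$ has $f(\tau)\ge f(\sigma)$. Let $Z'$ count the stable $\sigma$ with $X_\sigma\in J_s$ when $A$ is regular, and let $Z'=0$ otherwise.

Stability and $X_\sigma$ are jointly independent of $\|B\|$, and $\mathbb P(\|B\|\ge\sqrt N)\ge1/3$. For regular $A$, (3) and Lemma 3.1 therefore give
$$\mathbb P(X_\sigma\in J_s,\ \sigma\text{ unstable}\mid A)\le3\,\mathbb P(f(\sigma)\ge t(s),\ \sigma\text{ unstable}\mid A)\le\frac{3n\,e^{s-c_0m}}{n!}=o(p).$$
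So $\mathbb EZ'=(1-o(1))n!\,p$. Since $Z'\le Z_s$, it suffices to prove $\mathbb EZ'^2\le(1+o(1))(n!\,p)^2$.

Pairs at distance less than $k_s$ contribute at most $n^{k_s}n!\,p\le e^{s/2}n!\,p$, which is negligible. Two stable permutations cannot be at a distance in $[k_s,2n/3]$. Only pairs with $d(\sigma,\tau)>2n/3$ remain.

*Distant pairs.* Put $\chi=A^\sigma\cdot A^\tau/R^2$. For regular $A$, we have $|\chi|\le1/2$. The conditional density of $(X_\sigma,X_\tau)$ at $(x_1,x_2)$ is
$$\frac{N-2}{2\pi\sqrt{1-\chi^2}}\Big(1-\frac{x_1^2+x_2^2-2\chi x_1x_2}{1-\chi^2}\Big)_+^{(N-4)/2}.$$
On $J_s^2$, the expression in parentheses is at most
$$1-\frac{2x^2}{1+\chi}=(1-x^2)^2-x^4+\frac{2x^2\chi}{1+\chi}.$$
Define $\kappa$ by $N\kappa=(N-4)x^2/(1-x^2)^2$. Use $1+u\le e^u$, and absorb the factor $(1-\chi^2)^{-1/2}$ by means of $\chi/(1+\chi)\le\chi-\chi^2/2$. This yields
$$\mathbb P(X_\sigma,X_\tau\in J_s\mid A)\le(1+o(1))\,p^2\exp(N\kappa\chi-N\kappa^2/2).\tag{9}$$

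We now average the right side over all $A$. Let $\Pi$ be the permutation matrix of the action of $\sigma^{-1}\tau$ on unordered pairs. Let $y\in(0,1)$ solve $y/(1+y^2)=\kappa$, so that $y\le(4+o(1))\log n/n$. The variable $R^2$ has mean $N$ and is independent of $\chi$. Jensen's inequality gives
$$\mathbb Ee^{N\kappa\chi}\le\mathbb Ee^{\kappa A\cdot\Pi A}=\det\big(I-\kappa(\Pi+\Pi^T)\big)^{-1/2}=(1+y^2)^{N/2}\prod_O\big(1-y^{|O|}\big)^{-1},$$
where $O$ runs over the orbits of $\Pi$. The factor $(1+y^2)^{N/2}$ cancels $e^{-N\kappa^2/2}$ in (9), up to $1+o(1)$.

Suppose that $\sigma^{-1}\tau$ has $a<n/3$ fixed points and $b$ transpositions. There are $\binom a2+b$ orbits of size one, and at most $(a+2b)^2+n$ of size two. Longer orbits contribute $O(Ny^3)=o(1)$ to the logarithm of the product. The product is thus at most $(1+o(1))e^{\psi_n(a,b)}$, where
$$\psi_n(a,b)=\frac{2.1\,a^2\log n}n+\frac{Cb\log^2n}n.$$

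A uniform permutation has parameters $(a,b)$ with probability at most $1/(a!\,b!)$. For fixed $(a,b)$, we have $\psi_n\to0$. Considering $a<n^{0.9}$ and $a\ge n^{0.9}$ separately shows that $e^{\psi_n}\le e^{a+b}a^{0.8a}$ for all $a<n/3$. By dominated convergence,
$$\sum_{a<n/3,\ b\ge0}\frac{e^{\psi_n(a,b)}-1}{a!\,b!}\longrightarrow0.$$
Hence distant pairs contribute at most $(1+o(1))(n!\,p)^2$. ∎

### 3.3 Mixtures of Distant Permutations

Put $t_1=t(c_0r/2)$. By (4), $t_0-t_1\ge cr\Delta$.

**Proposition 3.3.** *There is an absolute $\eta>0$ such that, given a regular $A$, the following hold with probability at least $1-e^{-m/2}$:*

- **(E1)** *$F\le t(-m)$, and $|Q(\sigma,\tau)|\le Cr^{3/2}\log n=o(r\Delta)$ whenever $d(\sigma,\tau)\le r$.*
- **(E2)** *Any two permutations with $f\ge t_1$ are at distance less than $r$ or greater than $2n/3$.*
- **(E3)** *$f(\sigma,\tau)<t_0$ whenever $r<d(\sigma,\tau)\le\eta n$.*
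- **(E4)** *$U(\sigma_1,\sigma_2,\sigma_3)<t_0$ whenever two of the $\sigma_i$ are at distance greater than $\eta n$.*

*Proof.* By (3), the bound on $F$ fails with probability at most $e^{-m}$.

The vector $W^{\sigma,\tau}$ is determined by the triples $(j,\sigma j,\tau j)$ with $\sigma j\ne\tau j$. So there are at most $n^{4k}$ such vectors with $d(\sigma,\tau)\le k$. Their norms are $O(k\sqrt{\log n})$ by (R1), and $O(k)$ for $k>n_1$ by (R2). Outside an event of probability $n^{-r}$, for all $k\ge r$ and $d(\sigma,\tau)\le k$,
$$|Q(\sigma,\tau)|\le\begin{cases}Ck^{3/2}\log n,&k\le n_1,\\ Ck^{3/2}\sqrt{\log n},&k>n_1.\end{cases}\tag{10}$$
This proves (E1).

Apply (3) and Lemma 3.1 to the member of a pair with the smaller value of $f$. Outside an event of probability $\sum_{k\ge r}e^{-h(k)/2}$, we get
$$\min\{f(\sigma),f(\tau)\}<t(h(k)/2)\qquad\text{whenever }r\le k=d(\sigma,\tau)\le2n/3.$$
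This implies (E2). If $\eta$ is small and $r<k\le\eta n$, then (10) gives $|Q(\sigma,\tau)|\le h(k)\Delta/10$. By (1) and (4),
$$2f(\sigma,\tau)-2t_0\le O(m\Delta\log n)-h(k)\Delta/6+h(k)\Delta/10<0,$$
which is (E3).

For (E4), we use a consequence of the union bound. Suppose that a family has at most $n^{an}$ vectors, each of squared norm at most $(v+o(1))R^2$. Then, outside an event of probability $e^{-n}$, all their inner products with $B$ are at most $(\sqrt{av}+o(1))t_0$.

For pairs with overlap $q$, (R3) allows $a=2-q$ and $v=(1+q^2)/2$. Therefore every pair satisfies
$$f(\sigma,\tau)\le\Big(\sqrt{1-q(1-q)^2/2}+o(1)\Big)t_0.$$
This settles all triples with an overlap in $[\eta,1-\eta]$.

In a remaining triple, each overlap is below $\eta$ or above $1-\eta$, and at least one is below $\eta$. For $\eta<1/3$, at most one is above $1-\eta$. We apply the union bound to $U$ itself, using (R3). If no overlap is large, we may take $a=3$ and $v=1/6+O(\eta)$. If one is large, we may take $a=2+\eta$ and $v=1/3+O(\eta)$. In both cases $av<1$ for small $\eta$. ∎

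### 3.4 Mixtures of Nearby Permutations

It remains to treat $d(\sigma,\tau)\le r$. Here we bound $Q$ at the pair selected by the optimization, since the uniform bound (10) is too weak. For use in Section 4, we allow $B=\theta A+G$ with $0\le\theta\le\log n/\sqrt n$.

Fix a regular $A$. We consider a set $\mathcal I$ of **states** in two cases:

- **(a)** $\theta=0$, and $\mathcal I$ consists of all pairs $(\sigma,\tau)$ with $d(\sigma,\tau)\le r$, together with an extra state $*$.
- **(b)** $\mathcal I$ consists of all pairs with $d(\sigma,\tau)\le r$ whose members are both within $2r$ of the identity.

Let $L=\log^2n$, and choose parameters $\iota\in\{0,1\}$ and $u\in[-1,L]$. For $\alpha=(\sigma,\tau)$, put
$$k_\alpha=d(\sigma,\tau),\qquad z_\alpha=2A^\sigma+A^\tau-2\iota W^{\sigma,\tau},\qquad H_\alpha=z_\alpha\cdot B+uk_\alpha.$$
Also put $k_*=0$, $z_*=0$ and $H_*=3t_0$. A state is **split** if $k_\alpha>0$. For two pairs, define
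$$\delta(\alpha,\alpha')=\min\{r,\ d(\sigma,\sigma')+d(\tau,\tau')\}.$$
Let $\delta=r$ when exactly one state is $*$, and $\delta(*,*)=0$.

The **Gibbs measure** on $\mathcal I$ has weights proportional to $e^{\beta H_\alpha}$, with $\beta=n^2$. It gives mass at most $e^{-n}$ to the states with $H_\alpha\le\max H-1$. Brackets $\langle\cdot\rangle$ denote the average over independent samples $\alpha,\alpha'$, and $\mathbb E$ is expectation over $G$. For smooth vector fields $V_\alpha(G)$ which are bounded with bounded derivatives, Gaussian integration by parts gives
$$\mathbb E\langle V_\alpha\cdot G-\operatorname{div}V_\alpha\rangle=\beta\,\mathbb E\langle V_\alpha\cdot(z_\alpha-z_{\alpha'})\rangle=\frac\beta2\,\mathbb E\langle(V_\alpha-V_{\alpha'})\cdot(z_\alpha-z_{\alpha'})\rangle.\tag{11}$$

The next lemma is the bound on ties mentioned after Theorem 1.

**Lemma 3.4.** *In both cases, $\beta\,\mathbb E\langle\delta(\alpha,\alpha')\rangle=\tilde O(r/\sqrt n)$, uniformly in $A$, $\theta$, $\iota$ and $u$.*

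*Proof.* Suppose first that $\sigma,\tau,\sigma',\tau'$ all agree outside a set $S$ of size $O(r)$. We claim that
$$\|z_\alpha-z_{\alpha'}\|^2\ge n\,\delta(\alpha,\alpha')/4.\tag{12}$$
At least $\delta/2$ indices $j$ satisfy $(\sigma j,\tau j)\ne(\sigma'j,\tau'j)$. For such $j$ and $l\notin S$, the $(j,l)$ entry of $z_\alpha-z_{\alpha'}$ is
$$2A_{\sigma j,\sigma l}+A_{\tau j,\sigma l}-2A_{\sigma'j,\sigma l}-A_{\tau'j,\sigma l}.$$
Because the weights $2$ and $1$ are unequal, this is a nontrivial integer combination of at most four rows of $A$. By (R1), its squares sum to at least $n/2$ over $l\notin S$. This proves (12).

*Case (b).* Take $V_\alpha=z_\alpha-3A$ in (11). These are at most $n^{4r}$ constant vectors, each of norm $\tilde O(\sqrt{nr})$. The left side is thus at most $\mathbb E\max_\alpha V_\alpha\cdot G=\tilde O(r\sqrt n)$. Now (12) gives the result.

*Case (a).* Call two states **far** if exactly one is $*$, or if $d(\sigma,\sigma')>n/2$. Since $\|z_\alpha-3A^\sigma\|=o(n)$, (R3) gives $\|z_\alpha-z_{\alpha'}\|\ge n$ for far states. Take $V_\alpha=z_\alpha$ in (11), and use $\mathbb E\max_\alpha z_\alpha\cdot G=\tilde O(n^{3/2})$. We obtain
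$$\beta\,\mathbb E\langle\mathbf 1_{\mathrm{far}}\rangle=\tilde O(n^{-1/2}).\tag{13}$$

For the other states, we need a substitute for the center $A$ used in case (b). Let $\gamma=\log^2n/\sqrt n$. Let $\nu_\sigma$ be the probability measure on the permutations $\phi$ within $2r$ of $\sigma$, with weights proportional to $e^{\gamma f(\phi)}$. Define
$$\bar A_\sigma=\sum_\phi\nu_\sigma(\phi)A^\phi,\qquad V_\alpha=z_\alpha-3\bar A_\sigma,\qquad V_*=0.$$

The entropy of $\nu_\sigma$ is at most $2r\log n$. Hence $f(\sigma)$ and $f(\tau)$ each exceed $\bar A_\sigma\cdot B$ by at most $2r\log n/\gamma$. The expected maximum of $|Q|$ over $\mathcal I$ is $\tilde O(r^{3/2})$. Moreover,
$$-\operatorname{div}V_\alpha=3\gamma\sum_\phi\nu_\sigma(\phi)\|A^\phi-\bar A_\sigma\|^2=\tilde O(\gamma nr).$$
So (11) gives
$$\beta\,\mathbb E\langle(V_\alpha-V_{\alpha'})\cdot(z_\alpha-z_{\alpha'})\rangle\le\tilde O(r\sqrt n).\tag{14}$$
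The absolute values of the entries of $V_\alpha$ sum to $\tilde O(nr)$, and every entry of $z_\alpha$ is $\tilde O(1)$. The integrand in (14) is therefore always $\tilde O(nr)$ in absolute value.

Since $\beta$ is polynomial in $n$, we may discard the cases where (E1) or (E2) fails, or where a sampled state has $H_\alpha<3t_0-1$. The error is $o(1/n)$. By (E2), the permutations with $f\ge t_1$ split into **clusters** of diameter less than $r$, at mutual distances greater than $2n/3$.

Let $\alpha=(\sigma,\tau)$ be a retained state. By (E1), one of its members has
$$f\ge t_0-o(r\Delta)\ge t_1+cr\Delta.$$
Assign $\alpha$ to the cluster of this member. The ball of radius $2r$ about $\sigma$ contains that cluster and meets no other. The rest of the ball has $\nu_\sigma$-mass at most $n^{2r}e^{-c\gamma r\Delta}\le e^{-r}$. Thus $\bar A_\sigma$ depends only on the cluster, up to an error $O(ne^{-r})$.

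For two states in the same cluster, the integrand in (14) is consequently $\|z_\alpha-z_{\alpha'}\|^2$, up to a negligible error, and (12) applies. Any other two retained states are far, or are both $*$. Combining (13) and (14),
$$\frac{\beta n}4\,\mathbb E\langle\delta\,\mathbf 1_{\text{same cluster}}\rangle\le\tilde O(r\sqrt n)+\tilde O(nr)\,\beta\,\mathbb E\langle\mathbf 1_{\mathrm{far}}\rangle=\tilde O(r\sqrt n).$$
Far states contribute $\tilde O(r/\sqrt n)$ to $\beta\,\mathbb E\langle\delta\rangle$, by (13) and $\delta\le r$. ∎

**Proposition 3.5.** *In both cases, whp every split state $(\sigma,\tau)$ satisfies $f(\sigma,\tau)<F$.*

*Proof.* Fix a regular $A$. Let $H_0$ be the maximum of $H_\alpha$ over states which are not split. It does not depend on $\iota$ or $u$. In case (b), $H_0\le3F$. In case (a), the same holds whp by Proposition 3.2.

*Step 1: isolation.* Take $\iota=0$, and let $\varphi(u)=\mathbb E\langle\log(1+k_\alpha)\rangle$. At $u=-1$, every split state has $H_\alpha\le H_0-2$, so $\varphi(-1)=o(1)$. Since $|k_\alpha-k_{\alpha'}|\le\delta(\alpha,\alpha')$, Lemma 3.4 gives
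$$\varphi'(u)=\frac\beta2\,\mathbb E\Big\langle(k_\alpha-k_{\alpha'})\log\frac{1+k_\alpha}{1+k_{\alpha'}}\Big\rangle=\tilde O(r/\sqrt n).$$
Hence $\varphi(L)=o(1)$. Whenever $\max H\ge H_0+1$, almost all the Gibbs mass is on split states. It follows that whp
$$2f(\sigma)+f(\tau)+Lk_\alpha<H_0+1\qquad\text{for all }\alpha=(\sigma,\tau)\in\mathcal I.\tag{15}$$

*Step 2: the selected value of $Q$.* Now take $\iota=u=1$. Let $w_\alpha=W^{\sigma,\tau}/k_\alpha$ for split states, and $w_\alpha=0$ otherwise. By (R1), $\|w_\alpha\|^2\le C\log n$.

The $(j,l)$ entry of $z_\alpha$ depends only on $\sigma j,\tau j,\sigma l,\tau l$. So the supports of $w_\alpha$ and $z_\alpha-z_{\alpha'}$ share at most $k_\alpha\delta(\alpha,\alpha')$ pairs. This gives
$$|w_\alpha\cdot(z_\alpha-z_{\alpha'})|\le C\,\delta(\alpha,\alpha')\log n.$$
Apply the first equality in (11) to $V_\alpha=\tanh(w_\alpha\cdot G)\,w_\alpha$. Since $|x|\le1+x\tanh x$, Lemma 3.4 yields
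$$\mathbb E\langle|w_\alpha\cdot G|\rangle\le1+C\log n+C\log n\cdot\beta\,\mathbb E\langle\delta\rangle=O(\log n).$$
Also $|\theta\,w_\alpha\cdot A|\le C\theta r\log n=o(1)$. By Markov's inequality,
$$\mathbb E\big\langle\mathbf 1_{2|w_\alpha\cdot B|>L-1}\big\rangle=O(1/\log n).\tag{16}$$

*Step 3: conclusion.* Keep $\iota=u=1$. Suppose that (15) holds and that some split state has $2f(\sigma)+f(\tau)-2Q(\sigma,\tau)\ge H_0$. Then $\max H\ge H_0+2$. Almost all the Gibbs mass is then on states with $H_\alpha\ge H_0+1$. These are split, and by (15) they satisfy $-2Q(\sigma,\tau)>(L-1)k_\alpha$. By (16), this situation has probability $o(1)$.

Thus whp every split state has $2f(\sigma)+f(\tau)-2Q(\sigma,\tau)<3F$. Adding $f(\tau)\le F$ and using (1) gives $4f(\sigma,\tau)<4F$. ∎

*Proof of Theorem 1.* With high probability, $A$ is regular and $F\ge t_0$. Proposition 3.5 in case (a), together with (E3), gives the first condition of Lemma 2.1. Property (E4) gives the second. ∎

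## 4 Correlated Networks and Metric Measure Spaces

### 4.1 Correlated Networks

As $n\rho^2$ passes through $4\log n$, the best permutation changes from one unrelated to the planted alignment to the planted alignment itself. Exactness holds throughout this transition.

**Theorem 2.** *For $\rho$-correlated Gaussian networks,*
$$\lim_{n\to\infty}\ \inf_{\rho\in[0,1)}\mathbb P\big((A,B)\text{ is exact}\big)=1.$$
*In particular, if $n\rho^2\ge(4+\varepsilon)\log n$ for a fixed $\varepsilon>0$, then whp the unique optimal coupling is induced by the planted alignment.*

The second assertion follows from the first and (K2). By (K2), its constant $4$ is optimal for any estimator.

*Proof.* It suffices to treat an arbitrary sequence $\rho=\rho_n$. Rescale so that $B=\theta A+G$, where $\theta=\rho/\sqrt{1-\rho^2}$. If $n\rho^2\le3.99\log n$, the claim follows from Theorem 1 and (K1).

Suppose next that $n\rho^2>3.99\log n$ and $\theta\le\log n/\sqrt n$. Put $X=X_{\mathrm{id}}$. Then
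$$\frac X{\sqrt{1-X^2}}=\frac{\theta R+\xi}{\|G^\perp\|},$$
where $G^\perp$ is the component of $G$ orthogonal to $A$, and $\xi$ is a standard normal variable independent of $(A,G^\perp)$. It follows that whp $X\ge x(s_*)$. It also follows that $X$ lies in $[x(s_0),\,x(s_0)+1/(n\log n)]$ with probability $o(1)$. Two ranges remain.

*The range $x(s_*)\le X\le x(s_0)$.* Cover this interval by intervals $J_s$ with disjoint interiors and $s_0\le s\le s_*$. The density of $(A,B)$ with respect to the independent law is
$$\exp\big(\theta X\|A\|\|B\|-\theta^2\|A\|^2/2\big).$$
With high probability both norms are at most $n$. For fixed such norms, the density varies by a factor $1+o(1)$ as $X$ ranges over one $J_s$. Under the independent law, the norms are independent of the directions of $A$ and $B$, which determine both $X$ and exactness. Theorem 1 and Proposition 3.2 therefore give
$$\mathbb P\big(\text{not exact},\ X\in J_s,\ \|A\|,\|B\|\le n\big)=o(1)\,\mathbb P(X\in J_s),$$
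uniformly in $s$. Summing over the intervals settles this range.

*The range $X\ge x(s_0)+1/(n\log n)$.* Let $(A,B_0)$ have the independent law conditioned on $X_{\mathrm{id}}\in J_{s_0}$. The components of $B$ and $B_0$ orthogonal to $A$ have uniform directions, so we may couple them to have the same direction. In the present range, outside an event of probability $o(1)$, the matrix $B$ is then a positive multiple of
$$B_0+\epsilon A,\qquad\text{with }\epsilon\ge\frac c{n\log n}.$$
Rescale $B$ to equal this matrix, and let $f_0$ be the objective for $B_0$. By (8) and Propositions 3.2 and 3.3, whp $A$ is regular, $f_0(\mathrm{id})\ge t_0$, and (E1)–(E4) hold for $B_0$. For every pair,
$$f(\sigma,\tau)-f(\mathrm{id})=f_0(\sigma,\tau)-f_0(\mathrm{id})-\epsilon\,(R^2-A^{\sigma,\tau}\cdot A),\tag{17}$$
and the last parenthesis is nonnegative. Thus (E3) and (E4) verify the conditions of Lemma 2.1, except for pairs with $0<d(\sigma,\tau)\le r$.

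If both members of such a pair are within $2r$ of the identity, apply Proposition 3.5 in case (b), whose conclusion is invariant under scaling. Otherwise both are at distance greater than $r$ from the identity, and there are two possibilities.

- Both distances are at most $2n/3$. Then (E1) and (E2) give $f_0(\sigma,\tau)\le t_1+o(r\Delta)<f_0(\mathrm{id})$.
- One distance exceeds $2n/3$. Then (R3) gives $A^{\sigma,\tau}\cdot A\le R^2/2$, so the term subtracted in (17) is at least $cn/\log n$. By (E1), $f_0(\sigma,\tau)-f_0(\mathrm{id})\le O(r\Delta)=o(n/\log n)$.

Either way, $f(\sigma,\tau)<f(\mathrm{id})\le F$. Lemma 2.1 gives exactness.

Finally, suppose that $\theta>\theta':=\log n/\sqrt n$. By the case just proved and (K2), whp $\pi_{\mathrm{id}}$ is the unique optimal coupling for $(A,\theta'A+G)$. Adding $(\theta-\theta')A$ to the second network increases the sum in (2) by at most $(\theta-\theta')R^2$, with equality at $\pi_{\mathrm{id}}$. So $\pi_{\mathrm{id}}$ remains the unique optimum. ∎

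### 4.2 Metric Measure Spaces

Adding a constant to the off-diagonal entries of both networks changes the GW objective by more than a constant. The change turns out to favor permutations once the networks are close to the equilateral metric.

**Theorem 3.** *Let $A,B$ be $\rho$-correlated Gaussian networks, with $\rho\in[0,1)$, and let $0<\varepsilon\le1/(10\sqrt{\log n})$. Give two copies $\mathcal X,\mathcal Y$ of $[n]$ the uniform measure and the off-diagonal distances*
$$d_X(i,k)=1+\varepsilon A_{ik},\qquad d_Y(j,l)=1+\varepsilon B_{jl}.$$
*With probability $1-o(1)$, uniformly in $\rho$ and $\varepsilon$, these are metric measure spaces whose optimal $\mathrm{GW}_2$ coupling is unique and induced by a permutation.*

*Proof.* With high probability, all entries of $\varepsilon A$ and $\varepsilon B$ have absolute value at most $0.3$. The nonzero distances then lie in $[0.7,1.3]$, so the triangle inequality holds.

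As in (2), the optimal couplings maximize $\sum w_\sigma w_\tau\tilde f(\sigma,\tau)$, where $\tilde f(\sigma,\tau)=\sum_{j,l}d_X(\sigma j,\tau l)\,d_Y(j,l)$. Expanding gives
$$\tilde f(\sigma,\tau)=\mathrm{const}+2\varepsilon^2f(\sigma,\tau)-\sum_{j:\ \sigma j\ne\tau j}\big(1+\varepsilon A_{\sigma j,\tau j}+\varepsilon B_{j,\tau^{-1}\sigma j}\big).$$
The last sum is nonnegative and vanishes when $\sigma=\tau$. Hence, if $(A,B)$ is exact, its optimal permutation also induces the unique optimal coupling of $\mathcal X$ and $\mathcal Y$. Theorem 2 completes the proof. ∎

**Remark 4.1.** These results concern the global optimum and do not give an efficient algorithm for finding it. They are also purely asymptotic. The proof needs $e^{\sqrt{\log n}/20}$ to dominate a power of $\log n$, so it gives no useful bound at practical sizes.

**Remark 4.2.** We have treated only the exponent $p=2$ and Gaussian weights, and Gaussian integration by parts is used essentially in Section 3.4. We leave open whether $\mathrm{GW}_p=\mathrm{GM}_p$ holds whp for other finite $p$, or for two independent Erdős-Rényi graphs. The same question can be asked for uniformly random metric spaces in the sense of [9]. It would also be interesting to know whether a typical-case result holds for the continuous Monge map problem studied in [7].

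## References

[1] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[2] J. Breitung, T. Gervens and M. Grohe. Graph similarity meets optimal transport. arXiv:2611.05048, 2026.

[3] S. Chowdhury and F. Mémoli. The Gromov-Wasserstein distance between networks and stable network invariants. *Inf. Inference* 8, 2019.

[4] S. Chowdhury and T. Needham. Gromov-Wasserstein averaging in a Riemannian framework. *CVPR Workshops*, 2020.

[5] O. E. Dai, D. Cullina and N. Kiyavash. Gaussian database alignment and Gaussian planted matching. Preprint, 2023.

[6] J. Ding, Y. Wu, J. Xu and D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. *Probab. Theory Related Fields* 187, 2023.

[7] T. Dumont, T. Lacombe and F.-X. Vialard. On the existence of Monge maps for the Gromov-Wasserstein problem. *Found. Comput. Math.* 25, 2025.

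[8] L. Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. *Mathematical and Scientific Machine Learning*, PMLR 145, 2022.

[9] G. Kozma, T. Meyerovitch, R. Peled and W. Samotij. What does a typical metric space look like? *Ann. Inst. Henri Poincaré Probab. Stat.* 60, 2024.

[10] V. Lyzinski, D. Fishkind, M. Fiori, J. Vogelstein, C. Priebe and G. Sapiro. Graph matching: relax at your own risk. *IEEE Trans. Pattern Anal. Mach. Intell.* 38, 2016.

[11] H. Maron and Y. Lipman. (Probably) concave graph matching. *NeurIPS*, 2018.

[12] F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11, 2011.

[13] F. Mémoli and T. Needham. Comparison results for Gromov-Wasserstein and Gromov-Monge distances. arXiv:2212.14123.

[14] O. Pikhurko. An analytic approach to stability. *Discrete Math.* 310, 2010.

[15] I. Redko, T. Vayer, R. Flamary and N. Courty. CO-Optimal transport. *NeurIPS*, 2020.

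[16] M. Rudelson and R. Vershynin. Hanson-Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

[17] K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. *Mem. Amer. Math. Soc.* 290, 2023.

[18] M. Talagrand. *Mean Field Models for Spin Glasses, Volume I.* Springer, 2011.

[19] T. Vayer. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov-Wasserstein optimal transport plans. arXiv:2602.16265, 2026.

[20] Y. Wu, J. Xu and S. H. Yu. Testing correlation of unlabeled random graphs. *Ann. Appl. Probab.* 33, 2023. (The attribution of this paper in Section 2.3 should read "Wu, Xu and Yu".)

[21] Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inform. Theory* 68, 2022.
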